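\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\allowdisplaybreaks

\begin{document}
\title{Untruncated Policy Iteration in Remote Estimation:\\ Tower Bounds for Age-Minimizing Push Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cosandal, Ulukus and Akar minimize a weighted sum of age of incorrect information (AoII) penalties and transmission costs over policies that use one AoII threshold per estimate. For an $N$-state Markov source, they obtain an $N$-state semi-Markov decision process whose actions are all the positive integers, and solve it by policy iteration. We show that the worst-case number of iterations of this algorithm is a tower of exponentials whose height is $N$ up to an additive constant. For every sufficiently large $N$, we construct a source that mixes exactly in two steps, with a one-slot channel and estimation-dependent linear penalties, on which the number of iterations from the always-transmit policy exceeds a tower of height $N-9$. With free transmissions and another initial policy, the algorithm spends that long at policies that cost at least $2-O(1/N)$ times the optimum. Conversely, for every source with positive transition probabilities, every phase-type channel, and all nonconstant polynomial penalties with nonnegative coefficients, the number of iterations on rational data is at most a tower of height $N+4$ in the input size. Under the same assumptions, capping the thresholds and renormalizing the improvement step gives an exact algorithm that is pseudo-polynomial for fixed penalty degree. It solves our examples in time polynomial in $N$.
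\end{abstract}

\section{Introduction}
The age of incorrect information (AoII), introduced in \cite{maatouk}, counts the slots for which a remote monitor has held a wrong estimate of a source. A transmitter that observes the source can trade AoII against energy by staying silent until the AoII reaches a threshold. For general continuous-time Markov sources, \cite{ctmc} studies thresholds that depend on both the source state and the estimate. It also proposes a cheaper class of policies, with one threshold for each value of the estimate.

This class is developed in discrete time in \cite{conf1,conf2,source}. In \cite{source}, the channel delay has a discrete phase-type (DPH) distribution, and the AoII penalty may depend on the estimate. Dual-regime absorbing Markov chains are used there to reduce the problem to a semi-Markov decision process (SMDP), which is solved by policy iteration. The attraction of the method is that the SMDP has only $N$ states for an $N$-state source, and that the AoII need not be truncated.

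However, the unbounded AoII reappears in the action set, which consists of all positive integers. The usual termination argument therefore does not apply, and \cite{source} gives no bound on the number of iterations. The earlier version \cite{conf1} remarks that thresholds can be capped in practice, without determining a valid cap, and it stops when the cost changes little. In this paper, we ask what the best possible guarantee for the untruncated algorithm is.

For finite action sets, policy iteration is known to need exponentially many iterations. This was shown in \cite{fearnley} for the total and average reward criteria, and in \cite{hollanders} with discounting. Recently, \cite{zhongye} proved exponential lower bounds for deterministic processes, even for halving the initial optimality gap. No such bound can exceed the number of policies, which is $k^N$ for $k$ actions per state. For compact action sets, \cite{dekker} gives a multichain example in which the average rewards do not converge to the optimum, and a unichain example in which the policies do not converge. Convergence theorems for general state spaces are given in \cite{meyn}, and policy iteration over large finite sets of timeouts is studied in \cite{korenciak,baier}. These results do not answer our question, since here all of the infinitely many actions are generated by one finite source and one channel.

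Let $\tow_0(x)=x$ and $\tow_{k+1}(x)=2^{\tow_k(x)}$. We call an instance \emph{regular} if its data are rational, the source has positive transition probabilities, and the penalties are nonconstant polynomials with nonnegative coefficients. The numerical examples of \cite{source} are all of this kind. Our contributions are the following.
\begin{itemize}
\item For every large $N$, we construct a regular instance with $O(\log N)$-bit entries on which the algorithm, started from the always-transmit policy, takes more than $\tow_{N-9}(N)$ iterations (Theorem~\ref{thm:lower}). Hence, no elementary function of the input size bounds its iteration count.
\item We show that early stopping does not resolve this. For the same source and penalties, with free transmissions and another initial policy, the cost stays at least $2-O(1/N)$ times the optimum for that many iterations.
\item We prove that the algorithm terminates on every regular instance (Theorem~\ref{thm:upper}). For large $N$ and input size $L\geq N^3$, its worst-case iteration count on such instances lies between $\tow_{N-9}(L)$ and $\tow_{N+4}(L)$.
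\item For regular instances, we bound the optimal thresholds and give a modified improvement step that is exact and, for fixed penalty degree, pseudo-polynomial (Theorem~\ref{thm:repair}).
\end{itemize}
The lower bound thus concerns the algorithm of \cite{source}, with exact minimization in each step, and not the difficulty of the optimization problem. Throughout, optimality means optimality among estimation-based multi-threshold policies.

Sections~\ref{sec:prel} and~\ref{sec:model} give the preliminaries and the model, and Section~\ref{sec:exit} rewrites the SMDP in a convenient form. The lower bound, the upper bound and the modified algorithm are in Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:repair}. Section~\ref{sec:num} contains a three-state illustration, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Vectors and matrices are written in bold. The all-ones column vector is $\bm 1$, the indicator function is $\ind{\cdot}$, the set of positive integers is $\mathbb Z_+$, and $\mathcal N=\{1,\dots,N\}$ with $N\geq2$. A prime on a policy-dependent quantity refers to the next policy of the algorithm.

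\subsection{Projective Contraction}\label{sec:birk}
The Hilbert distance between positive row vectors is $d_H(\bm x,\bm y)=\ln\max_{i,k}\frac{x_iy_k}{x_ky_i}$. We use Birkhoff's theorem in the following form \cite[Ch.~3]{seneta}. Right multiplication by a nonnegative matrix without zero columns does not increase $d_H$. If all entries of the matrix lie in $[q,1]$ with $q>0$, it multiplies $d_H$ by at most $(1-q)/(1+q)\leq e^{-q}$.

For probability vectors, $x_i\geq e^{-d_H(\bm x,\bm y)}y_i$ for all $i$, and hence $\|\bm x-\bm y\|_1\leq2d_H(\bm x,\bm y)$.

\section{System Model}\label{sec:model}
We use the model of \cite{source}. The source $X_t$ is a Markov chain on $\mathcal N$ with transition matrix $\bm Q=(q_{ij})$. The estimate $\hat X_t$ is the last delivered value, and
\begin{align}
\text{AoII}_t=t-\max\{t'\leq t: X_{t'}=\hat X_{t'}\}.
\end{align}
A policy is a vector $\bm\tau\in\mathbb Z_+^N$. It transmits in slot $t$ if and only if $\text{AoII}_t\geq\tau_{\hat X_t}$.

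Packet delays are independent copies of an almost surely finite variable $D\sim\text{DPH}(\bm\gamma,\bm G)$, that is, the absorption time of an $M$-phase chain with initial vector $\bm\gamma$ and transient matrix $\bm G$. A packet that carries the value $i$ and starts in slot $t$ is delivered if $X_t=\dots=X_{t+D}=i$, in which case $\hat X_{t+D}=i$. A change of the source preempts the packet, and a fresh packet starts if the mismatch persists. A slot costs $f_{\hat X_t}(\text{AoII}_t)$ if $X_t\neq\hat X_t$, plus $\lambda\geq0$ if it is used for transmission. The long-run average cost of $\bm\tau$ is denoted by $g(\bm\tau)$.

\begin{definition}[Regular instance]
An instance is regular if all $q_{ij}>0$, each $f_j$ is a nonconstant polynomial with nonnegative coefficients, and all data are rational. We denote the largest degree by $K$. The input size is the number of bits in $\bm Q,\bm\gamma,\bm G,\lambda$, the full coefficient lists of the $f_j$, and the initial policy.
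\end{definition}

A cycle-$j$ begins when the source and the estimate synchronize at $j$. It consists of an in-sync interval and the following out-of-sync interval. Under threshold $\tau$, let $d_j(\tau)$ be its mean duration, $r_j(\tau)$ its mean cost, and $\rho_{ji}(\tau)$ the probability that a cycle-$i$ follows it.\footnote{We use the values implied by the system description in \cite{source}. The mean in-sync time is $1/(1-q_{jj})$, and delivery requires the source to keep its state, as in Example~2 there. The corresponding expressions in its Section~VI-B and Table~II appear to be misprints.} These quantities define the SMDP. For a vector $\bm V$ of relative values, put
\begin{align}
R_j(\tau)=\frac{r_j(\tau)+\sum_i\rho_{ji}(\tau)V_i-V_j}{d_j(\tau)}.
\end{align}
Algorithm~\ref{alg:pi} is Algorithm~1 of \cite{source}, with the customary rule for ties. Our lower bound holds for every tie-breaking rule.

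\begin{algorithm}[h]
\caption{Untruncated policy iteration}\label{alg:pi}
\begin{algorithmic}
\State \textbf{Input:} An initial policy $\bm\tau$.
\State \textbf{Step 1: (Evaluation)} Solve $R_j(\tau_j)=g$, $j\in\mathcal N$, for $g$ and $\bm V$.
\State \textbf{Step 2: (Improvement)} For each $j$, choose $\tau_j'\in\arg\min_{\tau\in\mathbb Z_+}R_j(\tau)$, keeping $\tau_j$ if it is a minimizer.
\State \textbf{Step 3:} Stop if $\bm\tau'=\bm\tau$. Otherwise, replace $\bm\tau$ by $\bm\tau'$ and return to Step 1.
\end{algorithmic}
\end{algorithm}

In a regular instance, $\rho_{ji}(\tau)>0$ for all $i\neq j$. Thus, Step 1 gives $g=g(\bm\tau)$ and determines $\bm V$ up to an additive constant, which does not affect Step 2.

\section{Exit Representation of the SMDP}\label{sec:exit}
Let $\tau=\infty$ stand for never transmitting. We call $J_j=r_j(\infty)/d_j(\infty)$ the \emph{silent cost} of $j$. It is the average cost of keeping the estimate $j$ forever.

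Let $p_j(\tau)=1-\rho_{jj}(\tau)$ be the probability that a cycle-$j$ changes the estimate. Let $\bm P_j(\tau)$ be the distribution of the new estimate, that is, the row vector with entries $P_{ji}(\tau)=\rho_{ji}(\tau)/p_j(\tau)$ for $i\neq j$ and $P_{jj}(\tau)=0$. Define
\begin{align}
W_j(\tau)=\frac{d_j(\tau)}{p_j(\tau)},\qquad
F_j(\tau)=\frac{[r_j(\infty)-r_j(\tau)]-J_j[d_j(\infty)-d_j(\tau)]}{p_j(\tau)}. \label{eq:WF}
\end{align}
Here, $W_j$ is the mean lifetime of the estimate $j$, and $r_j/p_j=J_jW_j-F_j$. It follows that $R_j(\tau)=J_j-\Gamma_j(\tau)$, where
\begin{align}
\Gamma_j(\tau)=\frac{h_j(\tau)}{W_j(\tau)},\qquad h_j(\tau)=F_j(\tau)+V_j-\bm P_j(\tau)\bm V. \label{eq:Gamma}
\end{align}
Therefore, Step 2 maximizes $\Gamma_j$, and Step 1 reads
\begin{align}
\Gamma_j(\tau_j)=J_j-g,\qquad j\in\mathcal N. \label{eq:eval}
\end{align}

For a policy $\bm\sigma$, let $\bm\pi^{\bm\sigma}$ be the stationary distribution of the matrix with rows $\bm P_j(\sigma_j)$, and put $\overline W(\bm\sigma)=\sum_j\pi_j^{\bm\sigma}W_j(\sigma_j)$. The next identity is the standard comparison of two policies.

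\begin{lemma}\label{lem:diff}
Let $(g,\bm V)$ be the evaluation of $\bm\tau$, and let $\Delta_j(\tau)=(g-R_j(\tau))W_j(\tau)$. For every policy $\bm\sigma$,
\begin{align}
(g-g(\bm\sigma))\,\overline W(\bm\sigma)=\sum_j\pi_j^{\bm\sigma}\Delta_j(\sigma_j). \label{eq:diff}
\end{align}
In particular, each change of policy in Algorithm~\ref{alg:pi} strictly lowers $g$, and a policy at which the algorithm stops is optimal.
\end{lemma}

\begin{Proof}
We have $\Delta_j=gW_j-r_j/p_j+V_j-\bm P_j\bm V$. Averaging over $\bm\pi^{\bm\sigma}$ cancels the terms in $\bm V$, and the average of $r_j/p_j$ is $g(\bm\sigma)\overline W(\bm\sigma)$. This proves \eqref{eq:diff}. Next, $\Delta_j(\tau_j')\geq\Delta_j(\tau_j)=0$, strictly if $\tau_j'\neq\tau_j$, and all $\pi_j^{\bm\sigma}$ are positive. At termination, $\Delta_j(\tau)\leq0$ for all $j$ and $\tau$.
\end{Proof}

\section{The Lower Bound}\label{sec:lower}

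\begin{theorem}\label{thm:lower}
For every sufficiently large $N$, there are an $N$-state source and penalties $f_j(x)=w_jx+u_j$, given by rationals with $O(\log N)$ bits, such that
\begin{align}
\tfrac1{2N}\leq q_{ij}\leq\tfrac3{2N},\qquad \bm Q^2=\tfrac1N\bm1\bm1^{\mathsf T},\qquad 1\leq w_j\leq1+\tfrac1N,\qquad 0\leq u_j\leq2,
\end{align}
and the following statements hold for the channel $D\equiv1$.
\begin{itemize}
\item[(a)] For $\lambda=N^5$, Algorithm~\ref{alg:pi} started from $(1,\dots,1)$ takes more than $\tow_{N-9}(N)$ iterations, and produces a threshold larger than $\tow_{N-8}(N)$.
\item[(b)] Let $\lambda=0$, let $L\geq N^3$ be an integer, and start from $\tau_j=N^2(L+N-j)$. The input size is at most $L$, and Algorithm~\ref{alg:pi} takes more than $\tow_{N-9}(L)$ iterations. Each of its first $\tow_{N-9}(L)$ policies costs at least $2-O(1/N)$ times the optimum.
\end{itemize}
\end{theorem}

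The run has two phases. The lifetime of an estimate is exponential in its threshold, so $g$ is close to the silent cost of the estimate with the largest threshold. In the first phase, each iteration resets that threshold to one and exponentiates the thresholds of a chain of estimates with smaller silent costs. This builds the tower. In the second phase, three estimates with equal silent costs pass the large threshold around a ring, and it shrinks only by a factor of order $N^2$ per iteration.

\subsection{Sources With an Explicit SMDP}
Let $N\geq3$, and let $\bm H$ be an $N\times N$ matrix with zero diagonal and entries in $[-2,2]$, such that
\begin{align}
\bm H\bm1=\bm0,\qquad \bm1^{\mathsf T}\bm H=\bm0,\qquad \bm H^2=\bm0. \label{eq:H}
\end{align}
Take $\bm Q=\frac1N\bm1\bm1^{\mathsf T}+\frac1{4N}\bm H$, $D\equiv1$, and $f_j(x)=w_jx+u_j$ with $w_j>0$ and $u_j\geq0$. This $\bm Q$ has the properties listed in Theorem~\ref{thm:lower}. Put
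\begin{align}
\theta=1-\frac1N,\qquad \kappa=\frac1{2(N^2-1)},\qquad \omega(\tau)=2\theta^{-\tau}-1,\qquad \beta_j=\lambda-\frac{u_j}N-\frac{Nw_j}2.
\end{align}

\begin{lemma}\label{lem:explicit}
The silent costs are $J_j=\theta(Nw_j+u_j)$. For every policy $\bm\tau$, there is a vector $\bm v$ with $\sum_jv_j=0$ such that, with $\bm s=\kappa\bm H\bm v$,
\begin{align}
\Gamma_j(\tau)&=\frac{w_j\tau-\beta_j-v_j+s_j\ind{\tau=1}}{\omega(\tau)}, \label{eq:G}\\
v_j&=x_j+s_j\ind{\tau_j=1},\qquad\text{where }\ x_j=(g-J_j)\,\omega(\tau_j)+w_j\tau_j-\beta_j. \label{eq:v}
\end{align}
\end{lemma}

\begin{Proof}
Fix $j$. Let $\bm E=\bm H/(4N)$, let $\bm E_j$ and $\bm H_j$ denote $j$th rows, and let $\bm U_j$ be the uniform distribution on $\mathcal N\setminus\{j\}$. Let the $i$th entry of the row vector $\bm m_t$ be the probability that, without transmissions, the out-of-sync interval reaches age $t$ with the source in state $i$. Then $\bm m_1=\bm U_j+\bm E_j/\theta$, and $\bm m_{t+1}$ is $\bm m_t\bm Q$ with its $j$th entry set to zero. By \eqref{eq:H}, $\bm E_j\bm Q=\bm0$ and $\bm U_j\bm Q=\bm1^{\mathsf T}/N-\bm E_j/(N-1)$. Hence,
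\begin{align}
\bm m_t=\theta^{t-1}\Big(\bm U_j-\frac{\bm E_j}{\theta(N-1)}\Big)\quad(t\geq2),\qquad \bm m_t\bm1=\theta^{t-1}\quad(t\geq1).
\end{align}

Let $\bm A$ be $\bm Q$ without its $j$th row and column. We drop the zero $j$th entry of $\bm m_t$ when multiplying by $\bm A$. Since all $q_{ii}=1/N$, the transient matrix during transmissions is $\bm A-\bm I/N$. The vector $(\rho_{ji}(\tau))_{i\neq j}$ is therefore
\begin{align}
\frac1N\,\bm m_\tau\Big(\bm I-\bm A+\frac{\bm I}N\Big)^{-1}=\frac1{N+1}\sum_{k\geq0}\Big(\frac N{N+1}\Big)^k\bm m_{\tau+k}.
\end{align}
Its total mass is $p_j(\tau)=\theta^{\tau-1}/2$, of which the term $k=0$ carries the fraction $2/(N+1)$. Consequently,
\begin{align}
\bm P_j(\tau)=\bm U_j-\frac{\bm E_j}{\theta(N-1)}+\frac\kappa\theta\,\bm H_j\ind{\tau=1}. \label{eq:P}
\end{align}

By the binomial theorem, the age $\tau+k$ is reached with probability $\bm m_\tau(\bm A-\bm I/N)^k\bm1=\theta^{\tau-1}(1-2/N)^k$. Using $\sum_{k\geq0}(1-z)^kf_j(\tau+k)=f_j(\tau-1)/z+w_j/z^2$ for $z=1/N$ and $z=2/N$, we obtain
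\begin{align}
d_j(\infty)&=1/\theta+N=N/\theta, & d_j(\infty)-d_j(\tau)&=Np_j(\tau),\\
r_j(\infty)&=N^2w_j+Nu_j, & r_j(\infty)-r_j(\tau)&=Np_j(\tau)\big[f_j(\tau-1)+\tfrac32Nw_j-\lambda\big].
\end{align}
This gives the formula for $J_j$, together with $W_j(\tau)=N\omega(\tau)$ and $F_j(\tau)=N(w_j\tau-\beta_j)$.

Finally, normalize $\bm V$ by $\sum_iV_i=0$, so that $V_j-\bm U_j\bm V=V_j/\theta$, and set
\begin{align}
\bm v=-\frac1{N-1}\Big(\bm V+\frac{\bm E\bm V}{N-1}\Big).
\end{align}
Then $\sum_iv_i=0$ and $\bm H\bm v=-\bm H\bm V/(N-1)$. By \eqref{eq:P}, $V_j-\bm P_j(\tau)\bm V=N(-v_j+s_j\ind{\tau=1})$. Thus, \eqref{eq:Gamma} becomes \eqref{eq:G}, and \eqref{eq:eval} becomes \eqref{eq:v}.
\end{Proof}

Define $y_j=(\beta_j+v_j)/w_j$ and $\nu_j=w_j-\beta_j-v_j+s_j$. Then $\Gamma_j(1)=\nu_j/\omega(1)$, and $\Gamma_j(\tau)=w_j(\tau-y_j)/\omega(\tau)$ for $\tau\geq2$.

\begin{lemma}[Improvement rules]\label{lem:rules}
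Every maximizer $\tau_j'$ of $\Gamma_j$ satisfies the following.
\begin{itemize}
\item[(R1)] If $\nu_j\leq0$, then $\tau_j'\geq2$. If $\tau_j'\geq2$, then $\tau_j'>y_j$.
\item[(R2)] If $\tau_j'\geq3$, then $\tau_j'<y_j+N$, and hence $\Gamma_j(\tau_j')<Nw_j/\omega(\tau_j')$.
\item[(R3)] If $\nu_j\geq N(w_j+\max\{-s_j,0\})$, then $\tau_j'=1$.
\item[(R4)] If $J_j-g\geq1/(2N)$ and $w_j\leq2$, then $\omega(\tau_j')\leq4N^2$.
\end{itemize}
\end{lemma}

\begin{Proof}
The function $\Gamma_j$ is eventually positive and tends to zero. Its maximum is thus attained and positive, which gives (R1).

Note that $\omega(\tau+1)>\omega(\tau)/\theta$. If $\tau\geq3$ and $\tau\geq y_j+N$, then $(\tau-y_j)/(\tau-1-y_j)\leq1/\theta$, so $\Gamma_j(\tau)<\Gamma_j(\tau-1)$. This gives (R2).

Under the hypothesis of (R3), $\Gamma_j(1)\geq Nw_j/\omega(1)$, which excludes $\tau_j'\geq3$ by (R2). Moreover, $\Gamma_j(2)=(\nu_j+w_j-s_j)/\omega(2)\leq(1+1/N)\nu_j/\omega(2)<\Gamma_j(1)$.

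For (R4), combine $\Gamma_j(\tau_j')\geq\Gamma_j(\tau_j)=J_j-g$ with (R2), and note that $\omega(2)\leq4N^2$.
\end{Proof}

\subsection{The Construction}
Let $n$ be the even number among $N-7$ and $N-8$. The states $1,\dots,n$ drive the first phase. The \emph{ring states} are $a=n+1$, $b=n+3$ and $c=n+2$. They have companions $\bar a=n+4$, $\bar b=n+5$ and $\bar c=n+6$. Define $\bm H$ by
\begin{align}
(\bm H\bm v)_b&=-(\bm H\bm v)_{\bar b}=v_a+v_{\bar a}-2v_N,\nonumber\\
(\bm H\bm v)_c&=-(\bm H\bm v)_{\bar c}=v_b+v_{\bar b}-2v_N,\label{eq:ring}\\
(\bm H\bm v)_a&=-(\bm H\bm v)_{\bar a}=v_c+v_{\bar c}-2v_N,\nonumber
\end{align}
with all other rows equal to zero. The diagonal and the row sums vanish. The rows of a ring state and its companion cancel, and row $N$ is zero. Hence, $\bm1^{\mathsf T}\bm H=\bm0$ and $\bm H^2=\bm0$.

Let $\ell_j=j$ for $j\leq n$, $\ell_j=n+1$ for the ring states, and $\ell_j=0$ for $j>n+3$. We take
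\begin{align}
w_j=1+\frac j{N^2},\qquad u_j=2-\frac{j+\ell_j}N,\qquad\text{so that}\quad J_j=\theta\Big(N+2-\frac{\ell_j}N\Big).
\end{align}
Distinct silent costs differ by at least $\theta/N$ and by at most $1$. The ring states share the smallest one, which we denote by $J$. It satisfies $J\geq N-1/N$.

For the rest of this section, $0\leq\lambda\leq N^5$ and $N$ is large. Asymptotic notation refers to $N\to\infty$ and is uniform over the policies considered. The symbol $\varepsilon$ denotes a quantity of either sign with absolute value at most $N^{O(1)}e^{-N}$, and may differ between occurrences. We write $\omega_j=\omega(\tau_j)$. We have
\begin{align}
\omega(\tau)\geq e^{\tau/N},\qquad \omega(\tau+k)\geq e^{k/N}\omega(\tau).
\end{align}
Thus, $|w_j\tau-\beta_j|\leq N^{O(1)}\omega(\tau)$ for all $\tau$, and $w_j\tau-\beta_j=\varepsilon\,\omega(\tau)$ for $\tau\geq N^2$.

Two bounds hold for every policy and every state $i$:
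\begin{align}
\|\bm s\|_\infty\leq5\kappa\max_{j>n}|x_j|,\qquad\quad |x_i|\leq3\sum_{j\neq i}|x_j|. \label{eq:two}
\end{align}
The first follows from $\|\bm s\|_\infty\leq4\kappa\max_{j>n}|v_j|\leq4\kappa(\max_{j>n}|x_j|+\|\bm s\|_\infty)$. For the second, $\sum_jv_j=0$ and at most six $s_j$ are nonzero, so $|\sum_jx_j|\leq6\|\bm s\|_\infty\leq\frac12\sum_j|x_j|$.

\subsection{The Growth Phase}
\begin{definition}[Staircase]
For $1\leq t\leq n+1$, a policy is a $t$-staircase if $\tau_j\geq\tau_{j+1}+N^2$ for $t\leq j\leq n$, and $\tau_a\geq\tau_j+N^2$ for all $j\notin\{t,\dots,n+1\}$. It is a full staircase if $\tau_j\geq\tau_{j+1}+N^2$ for all $j<N$.
\end{definition}

In particular, a full staircase is a $1$-staircase.

\begin{lemma}\label{lem:grow}
Let $\bm\tau$ be a $t$-staircase with $t\leq n$. Then $g=J_t+\varepsilon$, the next policy is a $(t+1)$-staircase, and
\begin{align}
\tau_a'\geq\frac{e^{\tau_a/N}}{3N},\qquad \omega(\tau_j')\leq4N^2\quad\text{for }j\leq t\text{ and for }j>n+3. \label{eq:grow}
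\end{align}
In addition, the following hold.
\begin{itemize}
\item[(i)] If $\bm\tau$ is a full staircase, or if $\tau_b\geq2$ and $\tau_c=1$, then $\tau_b'=1$, $\tau_{\bar b}'\geq2$ and $\tau_c'\geq2$.
\item[(ii)] If $\tau_b=1$, $\tau_{\bar b}\geq2$ and $\tau_c\geq2$, then $\tau_b'=(1+o(1))\kappa\tau_a'\geq2$ and $\tau_c'=1$.
\end{itemize}
\end{lemma}

\begin{Proof}
\emph{Evaluation.} For $j\neq t$, we have $\omega_j=\varepsilon\omega_t$ and $|g-J_j|\leq|g-J_t|+1$. The second bound of \eqref{eq:two} with $i=t$ gives $|g-J_t|\leq(|g-J_t|+1)|\varepsilon|$. Hence, $g=J_t+\varepsilon$. For $t<j\leq n+1$, we have $\tau_j>N^2$, and so
\begin{align}
v_j=x_j=(J_t-J_j+\varepsilon)\,\omega_j\in\Big[\frac{\omega_j}{2N},\,2\omega_j\Big]. \label{eq:vj}
\end{align}
Put $Y=v_a$. Since $Y\geq e^N/(2N)$, any quantity of size $N^{O(1)}$ is $\varepsilon Y$. For $j\notin\{t,\dots,n+1\}$, we have $\omega_j=\varepsilon\omega_a$, and so $x_j=\varepsilon Y$. By \eqref{eq:two}, $\|\bm s\|_\infty=O(\kappa Y)$, and therefore $v_j=O(\kappa Y)$ for these $j$. Now $\sum_jv_j=0$ and \eqref{eq:ring} give
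\begin{align}
v_t\leq-Y/2,\qquad s_b=-s_{\bar b}=(1+o(1))\kappa Y.
\end{align}

\emph{Improvement.} Since $s_t=0$, (R3) gives $\tau_t'=1$. For $t<j\leq n+1$, we have $\nu_j<0$. By (R1), (R2) and \eqref{eq:vj},
\begin{align}
\tau_j'=(1+o(1))v_j\in\Big[\frac{\omega_j}{3N},\,3\omega_j\Big].
\end{align}
These thresholds have the required gaps, because $\omega_j\geq e^N\omega_{j+1}$ for $t<j\leq n$. For the remaining states, (R2) gives $\tau_j'\leq\max\{2,y_j+N\}=O(\kappa Y)$, whereas $\tau_a'=(1+o(1))Y$. Thus, $\bm\tau'$ is a $(t+1)$-staircase. For $j<t$ and for $j>n+3$, we have $J_j-g\geq\theta/N-|\varepsilon|$, so (R4) applies. This proves \eqref{eq:grow}.

\emph{Case (i).} Here $\tau_b\geq2$, so $v_b=\varepsilon Y$ and $\nu_b=(1+o(1))\kappa Y$. As $s_b>0$, (R3) gives $\tau_b'=1$.

If $\tau_{\bar b}\geq2$, then $\nu_{\bar b}=-(1+o(1))\kappa Y<0$. If $\tau_{\bar b}=1$, then $v_{\bar b}=-(1+o(1))\kappa Y$, and hence $\Gamma_{\bar b}(2)>2>J_{\bar b}-g=\Gamma_{\bar b}(1)$. Either way, $\tau_{\bar b}'\geq2$.

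If $\tau_c=1$, then $\Gamma_c(1)=J-g<0$, so $\nu_c<0$. In a full staircase, $v_c=x_c\geq\omega_c/(2N)$ as in \eqref{eq:vj}, while $v_j=x_j=\varepsilon\omega_c$ for $j\in\{b,\bar b,N\}$. Hence, $s_c=\varepsilon\omega_c$, and again $\nu_c<0$. By (R1), $\tau_c'\geq2$.

\emph{Case (ii).} Here $v_b=(1+o(1))\kappa Y$ and $\Gamma_b(1)=J-g<0$. By (R1) and (R2), $\tau_b'=(1+o(1))\kappa Y$. Moreover, $v_j=x_j=\varepsilon Y$ for $j\in\{\bar b,c,N\}$. Therefore, both $s_c$ and $\nu_c$ equal $(1+o(1))\kappa^2Y$, and (R3) gives $\tau_c'=1$.
\end{Proof}

\subsection{The Decay Phase}
\begin{definition}[Ring policy]
A policy is a ring policy of depth $T$ if $\omega(\tau_m)\leq4N^2$ for all $m\notin\{a,b,c\}$ and, for some cyclic rotation $(i,j,k)$ of $(a,b,c)$,
\begin{align}
\tau_i\geq2T,\qquad\tau_j=T,\qquad\tau_k=1.
\end{align}
\end{definition}

\begin{lemma}\label{lem:decay}
If $\bm\tau$ is a ring policy of depth $T\geq e^N$, then $g=J+\varepsilon$, and $\bm\tau'$ is a different ring policy, of depth at least $T/N^3$.
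\end{lemma}

\begin{Proof}
\emph{Evaluation.} Let $\eta=|g-J|$. For $m\neq i,j$, we have $|x_m|\leq(\eta+1)N^{O(1)}$. The second bound of \eqref{eq:two} gives
\begin{align}
\eta\omega_i\leq3\eta\omega_j+O(\tau_i)+(\eta+1)N^{O(1)}.
\end{align}
Since $\omega_j=\varepsilon\omega_i$ and $\tau_i\geq e^N$, it follows that $\eta=O(\tau_i/\omega_i)$. Using $\tau_i-\tau_j\geq\tau_i/2$, we get
\begin{align}
\eta\omega_j=O\big(\tau_ie^{-\tau_i/(2N)}\big)=\varepsilon. \label{eq:eta}
\end{align}
Hence, $g=J+\varepsilon$, $v_j=x_j=(1+o(1))T$, and $x_m=\varepsilon T$ for $m\neq i,j$. By \eqref{eq:two}, $x_i=O(T)$ and $\|\bm s\|_\infty=O(\kappa T)$. Thus, $v_m=O(\kappa T)$ for $m\neq i,j$, and consequently
\begin{align}
v_i=-(1+o(1))T,\qquad s_k=\kappa(v_j+v_{\bar j}-2v_N)=(1+o(1))\kappa T.
\end{align}

\emph{Improvement.} For state $i$, we have $\nu_i=(1+o(1))T$ and $N(w_i+|s_i|)=O(T/N)$. By (R3), $\tau_i'=1$. For state $j$, we have $\nu_j<0$, so $\tau_j'=(1+o(1))T$ by (R1) and (R2).

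For state $k$, \eqref{eq:v} gives $y_k=(1+o(1))\kappa T$. The threshold $\sigma=\lceil y_k\rceil+1$ lies between $2$ and $T$. By \eqref{eq:eta},
\begin{align}
\Gamma_k(\sigma)\geq1/\omega_j>\eta\geq J-g=\Gamma_k(1).
\end{align}
Thus, $\tau_k'\geq2$, and (R1) and (R2) give $\tau_k'=(1+o(1))\kappa T\geq T/N^3$. Rule (R4) applies to all states outside the ring. Therefore, $\bm\tau'$ is a ring policy for the rotation $(j,k,i)$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
First, consider a run that starts from a full staircase. By Lemma~\ref{lem:grow}, its $t$th policy is a $t$-staircase for $t\leq n+1$. Let $z_t$ be the value of $\tau_a/N^2$ in that policy. Then $z_1\geq1$ and
\begin{align}
z_{t+1}\geq\frac{e^{Nz_t}}{3N^3}\geq2^{z_t},\qquad 1\leq t\leq n.
\end{align}
Case (i) of the lemma applies for odd $t$, and case (ii) for even $t$. Since $n$ is even, the $(n+1)$st policy is a ring policy. Its depth is $(1+o(1))\kappa N^2z_{n+1}\geq e^{Nz_n}/N^4$.

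As $z_n\geq2$, we have $e^{Nz_n}N^{-4-3k}\geq e^N$ for $0\leq k\leq z_n$. Lemma~\ref{lem:decay} therefore applies to more than $z_n$ consecutive policies. Since $n\geq N-8$, the run has more than $\tow_{N-9}(z_1)$ iterations and contains a threshold larger than $\tow_{N-8}(z_1)$. All policies to which we have applied the two lemmas cost at least $J-|\varepsilon|\geq N-1$.

Next, consider the policy $(1,\dots,1)$. Since $\sum_js_j=0$, \eqref{eq:v} gives $\sum_jx_j=0$ for this policy.

For part (a), the $x_j$ differ from one another by $O(1)$. Hence, all $x_j$, $s_j$ and $v_j$ are $O(1)$. By (R1) and (R2), $\tau_j'=N^5/w_j+O(N)$. Consecutive thresholds differ by at least $N^3/4-O(N)$. The second policy is therefore a full staircase with $z_1\geq N$.

For part (b), the initial policy is a full staircase with $z_1\geq L$, and the input size is $O(N^2\log N+N\log L)\leq L$. When $\lambda=0$, the identity $\sum_jx_j=0$ gives
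\begin{align}
g(1,\dots,1)=\frac1N\sum_j\Big(J_j+\frac{\beta_j-w_j}{\omega(1)}\Big)=\frac N2+O(1).
\end{align}
A cost of at least $N-1$ is thus at least $2-O(1/N)$ times the optimum.
\end{Proof}

\section{The Upper Bound}\label{sec:upper}
We now consider arbitrary regular instances, with arbitrary DPH channels.

\begin{theorem}\label{thm:upper}
On every regular instance and from every initial policy, the minima in Algorithm~\ref{alg:pi} are attained, and the algorithm stops at an optimal policy. If the input size is at most $L$, where $L$ exceeds an absolute constant, it takes at most $\tow_{N+4}(L)$ iterations.
\end{theorem}

The proof shows that the tower can gain a new level only when $g$ crosses one of the $N$ silent costs.

Let $q=\min_{i,j}q_{ij}$, and let $\psi=\min_i\mathbb E[q_{ii}^D]$ be the smallest delivery probability of a packet. Let $\Lambda$ be the maximum of $L$, $1/q$, $1/\psi$, $\lambda$, the values $f_j(1)$, and the reciprocals of the leading coefficients of the $f_j$. From now on, $C$ denotes a number between $1$ and $\Lambda^{\chi(K)}$, for a universal polynomial $\chi$. It does not depend on the current policy, and it may increase from line to line.

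The channel has a path to absorption of length at most $M$, so $\psi\geq q^M\mathbb P(D\leq M)\geq2^{-L^{O(1)}}$. Since $N,M,K\leq L$, we have $C\leq2^{L^{O(1)}}$.

\begin{lemma}\label{lem:est}
For all $i\neq j$, $\tau\geq1$ and $k\geq0$, we have $0\leq J_j\leq C$ and
\begin{gather}
P_{ji}(\tau)\geq1/C,\qquad\|\bm P_j(\tau+k)-\bm P_j(\tau)\|_1\leq Ce^{-q\tau},\label{eq:estP}\\
e^{q(\tau-1)}\leq W_j(\tau)\leq Cq^{1-\tau},\qquad W_j(\tau+k)\geq e^{qk}W_j(\tau)/C,\label{eq:estW}\\
\tau/C-C\leq F_j(\tau)\leq C\tau^K.\label{eq:estF}
\end{gather}
\end{lemma}

The proof of Lemma~\ref{lem:est} is in the Appendix. For the current policy, put
\begin{align}
S=\max_jV_j-\min_jV_j,\qquad\mathcal B=\{j:J_j>g\}.
\end{align}

\begin{lemma}\label{lem:span}
The following hold for every policy.
\begin{itemize}
\item[(a)] $S\leq C\big(1+\max_{j\in\mathcal B}W_j(\tau_j)\big)$, where an empty maximum is zero.
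\item[(b)] Each $\Gamma_j$ attains its maximum, and every maximizer is at most $C(1+S)$.
\item[(c)] Let $0<\delta\leq1$. If $J_j-g\geq\delta$ for all $j\in\mathcal B$, and $\mathcal B'=\mathcal B$, then $S'\leq S/2+(2/\delta)^C$.
\end{itemize}
\end{lemma}

\begin{Proof}
(a) Let $j$ maximize $V_j$. By \eqref{eq:estP} and \eqref{eq:eval},
\begin{align}
S/C\leq V_j-\bm P_j(\tau_j)\bm V=(J_j-g)W_j(\tau_j)-F_j(\tau_j).
\end{align}
Here, $-F_j\leq C$ and $J_j-g\leq C$, and $J_j-g\leq0$ unless $j\in\mathcal B$.

(b) We have $|h_j-F_j|\leq S$. By \eqref{eq:estF}, some $\sigma\leq C(1+S)$ has $h_j(\sigma)\geq1$, and then $\Gamma_j(\sigma)\geq e^{-C(1+S)}$ by \eqref{eq:estW}. On the other hand, for all $\tau$,
\begin{align}
\Gamma_j(\tau)\leq C(\tau^K+S)e^{-q\tau}\leq C(1+S)e^{-q\tau/2}.
\end{align}
Comparing the two bounds proves the claim.

(c) By \eqref{eq:estW}, there is a positive integer $k\leq C$ with $W_j(\tau+k)\geq2W_j(\tau)$ for all $j$ and $\tau$. Let $j\in\mathcal B$ and $\sigma=\tau_j'$, and suppose that $\sigma>2k$. Since $\Gamma_j(\sigma)\geq\Gamma_j(\tau_j)\geq\delta$, we have $h_j(\sigma)\geq\delta W_j(\sigma)>0$. Since $\Gamma_j(\sigma-k)\leq\Gamma_j(\sigma)$, we also have $h_j(\sigma-k)\leq h_j(\sigma)/2$. By \eqref{eq:estP} and \eqref{eq:estF},
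\begin{align}
\delta W_j(\sigma)\leq2\big(h_j(\sigma)-h_j(\sigma-k)\big)\leq C\sigma^K+CSe^{-q\sigma/2}. \label{eq:key}
\end{align}
Let $C_1$ be the constant in (a). There is a number $\sigma_0$ with $2k\leq\sigma_0\leq C\ln(2/\delta)$ such that, for $\sigma>\sigma_0$, the two terms on the right of \eqref{eq:key} are at most $\delta W_j(\sigma)/2$ and $\delta S/(4C_1)$, respectively. In that case, $W_j(\sigma)\leq S/(2C_1)$. If $\sigma\leq\sigma_0$, then $W_j(\sigma)\leq(2/\delta)^C$ by \eqref{eq:estW}. Applying (a) to $\bm\tau'$, with $\mathcal B'=\mathcal B$, completes the proof.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
The minima are attained by Lemma~\ref{lem:span}(b). Since $g$ decreases, the set $\mathcal B$ can only grow. The run therefore splits into at most $N+1$ \emph{stages}, during each of which $\mathcal B$ is constant.

Consider a stage whose first policy has all thresholds at most $T$. Its SMDP parameters are formed from sums of at most $T$ terms, matrix powers with exponents at most $T$, and the first $K+1$ powers of the fundamental matrices of the transmitting regime. These fundamental matrices do not depend on the policy. The parameters are thus rationals with at most $TL^{O(1)}$ bits. The same holds for the $J_j$ and, by Cramer's rule, for $g$. Hence, $J_j-g\geq\delta:=e^{-CT}$ for all $j\in\mathcal B$ at the first policy. This remains true throughout the stage, because $g$ decreases.

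By Lemma~\ref{lem:span}(a) and \eqref{eq:estW}, the first policy has $S\leq e^{CT}$. By part (c), every policy of the stage has $S\leq\max\{e^{CT},2(2/\delta)^C\}$, which is again of the form $e^{CT}$. By part (b), all thresholds in this stage, and in the first policy of the next stage, are at most $e^{CT}$.

Fix this last $C$, and put $T_0=2^L$ and $T_{k+1}=e^{CT_k}$. All thresholds of the run are at most $T_{N+1}$. By Lemma~\ref{lem:diff}, no policy is repeated, so the algorithm stops, and its last policy is optimal.

To count the iterations, let $U_k=4CT_k$. Then $U_{k+1}\leq U_ke^{U_k/4}\leq2^{U_k}$, and $U_0\leq2^{L^{O(1)}}\leq\tow_2(L)$ for large $L$. Thus, $T_{N+1}\leq\tow_{N+3}(L)$, and at most $(\tow_{N+3}(L))^N\leq\tow_{N+4}(L)$ policies are visited.
\end{Proof}

Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} determine the height of the tower up to an additive constant.

\begin{corollary}
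Let $I(N,L)$ be the largest number of iterations of Algorithm~\ref{alg:pi} over regular $N$-state instances and initial policies with input size at most $L$. For all sufficiently large $N$ and all integers $L\geq N^3$,
\begin{align}
\tow_{N-9}(L)\leq I(N,L)\leq\tow_{N+4}(L).
\end{align}
\end{corollary}

\section{Removing the Tower}\label{sec:repair}
We keep the SMDP and the evaluation step, and replace Step 2 by
\begin{align}
\tau_j'\in\arg\min_{1\leq\tau\leq T}\ \frac{r_j(\tau)-g\,d_j(\tau)+\sum_i\rho_{ji}(\tau)V_i-V_j}{1-\rho_{jj}(\tau)}, \label{eq:new}
\end{align}
again keeping $\tau_j$ if it is a minimizer. The objective equals $-\Delta_j(\tau)$, so this is the familiar elimination of self-transitions. The counting argument below is in the spirit of the analysis of Newton's method for fractional optimization in \cite{radzik}.

\begin{theorem}\label{thm:repair}
Consider a regular instance with the initial policy $(1,\dots,1)$. There is a universal polynomial $\chi$ such that, with $T^*=\Lambda^{\chi(K)}$, some optimal policy has all thresholds at most $T^*$. For every integer $T\geq T^*$, policy iteration with \eqref{eq:new} stops at an optimal policy within $T^*T^2$ iterations.
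\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:est}, $r_j(1)/p_j(1)=J_jW_j(1)-F_j(1)\leq C$ for all $j$. In particular, $g(1,\dots,1)\leq C$.

Take the last policy of Algorithm~\ref{alg:pi}, and let $j$ maximize $V_j$. Since $R_j(1)\geq g\geq0$,
\begin{align}
S/C\leq V_j-\bm P_j(1)\bm V\leq r_j(1)/p_j(1)\leq C.
\end{align}
By Lemma~\ref{lem:span}(b), the thresholds of this optimal policy are at most $C$.

Now consider an iteration with \eqref{eq:new}, and let $\Delta=\max_j\max_{\tau\leq T}\Delta_j(\tau)\geq0$. By \eqref{eq:estP}, $\pi_j^{\bm\sigma}\geq(1-\pi_j^{\bm\sigma})/C$ for every policy $\bm\sigma$, so $\pi_j^{\bm\sigma}\geq1/(2C)$. Lemma~\ref{lem:diff} then gives, for every $\bm\sigma\in\{1,\dots,T\}^N$,
\begin{align}
(g-g(\bm\sigma))\,\overline W(\bm\sigma)\leq\Delta\leq C\,(g-g')\,\overline W(\bm\tau'). \label{eq:progress}
\end{align}
If $\Delta=0$, the algorithm stops, and the policy is optimal because the cap retains an optimal policy. Otherwise, $g'<g$.

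Divide the capped policies into classes according to $\lfloor\log_2\overline W\rfloor$. By \eqref{eq:estW}, there are at most $CT$ classes. Let $g_*$ be the smallest cost in the class of $\bm\tau'$. Taking a policy with this cost as $\bm\sigma$ in \eqref{eq:progress}, we get
\begin{align}
0\leq g'-g_*\leq\Big(1-\frac1{2C}\Big)(g-g_*).
\end{align}
The cost starts at no more than $C$ and never increases. By the bit-length bound in the proof of Theorem~\ref{thm:upper}, distinct costs of capped policies differ by at least $e^{-CT}$. After at most $CT$ visits to a class, the cost therefore equals the minimum of that class, and the class is not visited again. The total number of iterations is at most $CT^2$.
\end{Proof}

Each of these iterations takes time polynomial in $L$ and $T$. With $T=\lceil T^*\rceil$ and fixed $K$, the total time is thus polynomial in $\Lambda$. Once the cap is known, linear programming also gives a bound of this type; the point of \eqref{eq:new} is that the $N$-state iteration itself can be kept. For the source and penalties of Theorem~\ref{thm:lower}, with either value of $\lambda$, we have $K=1$ and $\Lambda\leq N^5$. These instances have optimal thresholds of size $N^{O(1)}$, and the modified algorithm finds them in time $N^{O(1)}$.

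\section{Numerical Example}\label{sec:num}
The growth of the thresholds is already visible with three states and small data. Let the source be independent and uniform, that is, $N=3$ and $\bm H=\bm0$. Take $D\equiv1$, $\lambda=60$, and
\begin{align}
f_1(x)=x+18,\qquad f_2(x)=2x+9,\qquad f_3(x)=3x.
\end{align}
The silent costs are $(14,10,6)$, and $(\beta_1,\beta_2,\beta_3)=(52.5,54,55.5)$. At the always-transmit policy, \eqref{eq:v} gives $g=36$ and $(y_1,y_2,y_3)=(45,27,21)$. Table~\ref{tab:run} lists the run obtained from \eqref{eq:G} and \eqref{eq:v}. The optimal policy is $(1,1,64)$, but the third improvement step produces a threshold with more than ten thousand decimal digits.

\begin{table}[h]
\centering
\caption{The run of Algorithm~\ref{alg:pi} for the three-state example.}\label{tab:run}
\begin{tabular}{|c|c|c|c|c|}
\hline
Improvement steps & $\tau_1$ & $\tau_2$ & $\tau_3$ & $g$\\ \hline
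0 & 1 & 1 & 1 & $36$\\
1 & 47 & 29 & 23 & $\approx13.997$\\
2 & 1 & $\approx5.1\times10^5$ & $\approx6.0\times10^4$ & $\approx10$\\
3 & 1 & 1 & $>10^{10000}$ & $\approx6$\\
4 & 1 & 1 & 63 & $\approx6$\\
5 & 1 & 1 & 64 & $\approx6$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}
On regular instances, untruncated policy iteration always finds an optimal estimation-based multi-threshold policy. Its worst-case number of iterations is a tower of exponentials whose height is the number of source states, up to an additive constant. The small state space of the SMDP therefore gives no elementary guarantee for this algorithm, even for sources that mix in two steps. A valid cap on the thresholds and a different normalization give a pseudo-polynomial bound for fixed penalty degree, with no loss of optimality.

Our lower bound uses estimation-dependent penalties, and its second phase uses an exact tie between three silent costs. We do not know whether the same iteration count is possible with a common penalty or with distinct silent costs. Our upper bound does not cover sources with zero transition probabilities.

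\appendices
\section{Proof of Lemma~\ref{lem:est}}
Fix $j$, and let $\bm A$ be $\bm Q$ without its $j$th row and column. Let $\bm m_1=(q_{ji}/(1-q_{jj}))_{i\neq j}$, $\bm m_t=\bm m_1\bm A^{t-1}$ and $\mu_t=\bm m_t\bm1$. The entries of $\bm A$ are at least $q$, and its row sums are at most $1-q$. Hence, $q\leq\mu_{t+1}/\mu_t\leq1-q$, and every entry of $\bm m_t$ is at least $q\mu_t$.

Let $\Phi_{il}$ be the probability that the out-of-sync interval ends with a delivery of $l$, given that transmissions begin with the source in state $i$. The matrix $\bm\Phi$ is substochastic, does not depend on $\tau$, and has $\Phi_{ii}\geq\psi$. Since $(\rho_{ji}(\tau))_{i\neq j}=\bm m_\tau\bm\Phi$,
\begin{align}
q\psi\mu_\tau\leq\rho_{ji}(\tau)\leq p_j(\tau)\leq\mu_\tau. \label{eq:pmu}
\end{align}
This proves $P_{ji}(\tau)\geq1/C$. Both intervals of a cycle have mean length at most $1/q$, so $1\leq d_j(\tau)\leq2/q$. Thus, $1/\mu_\tau\leq W_j(\tau)\leq C/\mu_\tau$, which gives \eqref{eq:estW}.

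Next, $d_H(\bm m_1,\bm m_{1+k})\leq2\ln(1/q)$. Multiplying both vectors by $\bm A^{\tau-1}\bm\Phi$ and using Section~\ref{sec:birk}, we obtain
\begin{align}
\|\bm P_j(\tau+k)-\bm P_j(\tau)\|_1\leq4\ln(1/q)\,e^{-q(\tau-1)}.
\end{align}
This completes \eqref{eq:estP}.

Since $f_j(\tau+k)\leq f_j(1)\tau^K(k+1)^K$, we have
\begin{align}
\sum_{t\geq\tau}\mu_tf_j(t)\leq\mu_\tau f_j(1)\tau^K\sum_{k\geq0}(1-q)^k(k+1)^K\leq\mu_\tau f_j(1)\tau^K\frac{K!}{q^{K+1}}\leq C\mu_\tau\tau^K. \label{eq:tail}
\end{align}
For $\tau=1$, this gives $J_j\leq r_j(\infty)\leq C$.

Finally, run the thresholds $\tau$ and $\infty$ on the same source path. The two cycles have the same length unless a packet is delivered. A delivery removes at least one out-of-sync slot, and every removed slot has age greater than $\tau$. The expected penalty saved is therefore at least $p_j(\tau)f_j(\tau)\geq p_j(\tau)\tau/C$, and at most the sum in \eqref{eq:tail}. The expected number of transmission slots and the difference $d_j(\infty)-d_j(\tau)$ both lie in $[0,\mu_\tau/q]$. Substituting these bounds into \eqref{eq:WF} and using \eqref{eq:pmu} gives \eqref{eq:estF}. $\blacksquare$

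\end{document}
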